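# On the Complexity of Reachability in Parametric Markov Models: One Reduction for All Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simple parametric Markov chains (pMCs) and decision processes (pMDPs), with the number of parameters part of the input. The problem is to decide whether some parameter values place a reachability probability above or below 1/2. Winkler, Junges, Pérez and Katoen proved this problem complete for the existential theory of the reals (ETR) in two cases: pMCs with non-strict comparisons, and pMDPs with demonic non-determinism and any comparison. We give a short, self-contained proof of both results, using one encoding for membership and one reduction for hardness. The reduction produces an acyclic pMC and treats strict and non-strict comparisons alike. It therefore also proves ETR-completeness for pMCs with strict comparisons, where their lower bound was NP-hardness.

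## 1 Introduction

A Markov decision process (MDP) combines random transitions with non-deterministic choices. When its probabilities are unknown, one can replace them by parameters, several transitions possibly sharing the same one. The result is a *parametric* MDP (pMDP) or, in the absence of choices, a parametric Markov chain (pMC). Parameter synthesis asks for values under which the probability of reaching a target meets a bound. The bound may be upper or lower, and strict or non-strict. Values that make a transition vanish may be allowed or forbidden.

The main result of Winkler, Junges, Pérez and Katoen [12] is that synthesis in simple models is ETR-complete for pMCs with non-strict bounds, and for pMDPs with any bound that is required of all schedulers. Their proof has three parts.

- For non-strict bounds, it starts from a bounded feasibility problem due to Schaefer [10]. It passes through several intermediate problems, each in an open and a closed version, rewrites a polynomial with positive coefficients, and adjusts the threshold by gadgets.
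- For strict bounds, a second reduction uses a separation theorem for semi-algebraic sets [11] to obtain a conjunction of inequalities. Non-determinism then expresses the conjunction.
- For membership, separate encodings identify the states of probability zero, by graph analysis or by Boolean and ranking variables.

This paper removes these case distinctions. From an existential sentence we compute one polynomial $g$ of degree four such that

- if the sentence is true, then $g<0$ somewhere in the *open* cube $(-1,1)^N$;
- if the sentence is false, then $g>0$ everywhere on the *closed* cube $[-1,1]^N$.

Thus neither strictness nor the boundary affects the answer. The key is a quartic whose minimum is negative but doubly exponentially close to zero (Lemma 10), and its analysis is a two-line induction. A pMC that keeps track of a sign turns $g$ into a reachability probability. No non-determinism is needed, so the results for pMDPs follow at once. For membership, we use a linear program that is valid whatever the graph of the MDP. Table 1 lists the outcome.

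The argument uses three classical facts, stated in Section 2. Appendix A proves all three by elementary means, so no theorem of real algebraic geometry is assumed.

**Related work.** The closest works are [12] and its journal version [6], which states the same bounds for these problems. Representing a polynomial by a chain that picks one term at random is due to Chonev [2]. We keep that idea and replace his rewriting step by the familiar formula for the bias of a product of independent signs. Repeated squaring is used by Schaefer [10] to scale solutions into a bounded set, and by Schaefer and Štefankovič [11] to replace an equation by a *system* of strict inequalities. Lemma 10 lets a *single* inequality suffice. We know of no earlier source for this step. The linear program is the standard one for multichain mean-payoff MDPs [4, 9].

Doubly exponential bounds on real solutions go back to Grigor'ev and Vorobjov [3]. Jeronimo and Perrucci [5] bound positive minima using a deformation and a characteristic polynomial. Our proof of Lemma 4 follows that method. The particular sixth-power deformation and its characteristic polynomial appear in work of Meiburg [7] and OpenAI [8] on the counting hierarchy, and [7, Lemma 2] derives from them a gap bound for coercive quartics.

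## 2 Preliminaries

A *quartic* is a polynomial with integer coefficients and total degree at most four. It is given as a list of terms with binary coefficients, and is *non-negative* if it is so at every real point. We write $\|f\|$ for the sum of the absolute values of the coefficients of a polynomial $f$. This norm is subadditive and submultiplicative.

### 2.1 Parametric Markov models

We use the model and notation of [12].

**Definition 1 (Simple pMDP).** A *simple pMDP* $\mathcal M$ has a finite state set $S$, an initial state $s_\iota$, a finite parameter set $X$, and a finite non-empty action set $\mathit{Act}(s)$ for each state $s$. Its transition labels
$$P(s,a,s')\in\mathbb Q_{\ge0}\cup\{x,\,1-x\mid x\in X\}$$
satisfy $\sum_{s'}P(s,a,s')=1$ identically, for every $s$ and $a\in\mathit{Act}(s)$. It is a *simple pMC* if each state has exactly one action.

The *well-defined* instantiations form the set $\mathcal P^{\rm wd}=[0,1]^X$, and the *graph-preserving* ones the set $\mathcal P^{\rm gp}=(0,1)^X$. Substituting an instantiation $\mathit{val}$ gives an MDP $\mathcal M[\mathit{val}]$. A *scheduler* $\sigma$ selects one action in each state. We write $\Pr^\sigma(s\to\lozenge T)$ for the probability of reaching $T\subseteq S$ from $s$ under $\sigma$, and omit $s$ when $s=s_\iota$. A model is *acyclic* if its only cycles are the self-loops of absorbing states.

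For $v\in\mathbb R^S$, put $(P_av)_s=\sum_{s'}P(s,a,s')\,v_{s'}$.

**Lemma 2 (Multichain linear program [4, 9]).** *Consider a parameter-free MDP in which all states of $T$ are absorbing. Let $e\in\{+1,-1\}$ and $r=e\cdot\mathbf 1_T$. The vector with entries $\max_\sigma\, e\cdot\Pr^\sigma(s\to\lozenge T)$ is the componentwise least $v\in\mathbb R^S$ for which some $w\in\mathbb R^S$ satisfies*
$$v_s\ge(P_av)_s\quad\text{and}\quad v_s+w_s\ge r_s+(P_aw)_s\tag{1}$$
*for all $s\in S$ and $a\in\mathit{Act}(s)$.*

### 2.2 Existential theory of the reals

The class ETR consists of the problems that reduce, by polynomial-time many-one reductions, to the truth of existential sentences over $(\mathbb R,+,\cdot,0,1,<)$. We need a syntactic normal form and a size bound.

**Lemma 3 (Normal form [1, 11]).** *From an existential sentence one can compute, in polynomial time, a non-negative quartic that has a real zero if and only if the sentence is true.*

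For a quartic $f$ in $n\ge1$ variables, let
$$\kappa(f)=4n+3+\big\lceil\log_2\big(6(\|f\|+n+1)\big)\big\rceil .$$
This number is at most linear in the size of $f$.

**Lemma 4 (Ball and gap, cf. [3, 5]).** *Let $f$ be a non-negative quartic in $n\ge1$ variables, and let $R=2^{2^{\kappa(f)}}$.*

1. *If $f$ has a real zero, then it has one in $(-R,R)^n$.*
2. *If $f$ has no real zero, then $f\ge1/R$ on $[-1,1]^n$.*

## 3 Problem landscape

**Decision problems.** The input is a simple pMDP $\mathcal M$, with constants in binary and any number of parameters, together with a target set $T$. For $\mathcal Q\in\{\exists,\forall\}$, ${\bowtie}\in\{<,\le,\ge,>\}$ and $*\in\{\mathrm{wd},\mathrm{gp}\}$, the problem $\exists\mathcal Q\mathrm{Reach}^{\bowtie}_*$ asks whether
$$\exists\,\mathit{val}\in\mathcal P^*\ \ \mathcal Q\,\sigma.\quad \Pr\nolimits^\sigma_{\mathcal M[\mathit{val}]}(\lozenge T)\bowtie\tfrac12 .$$
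Its restriction to pMCs is written $\exists\mathrm{Reach}^{\bowtie}_*$.

**Theorem 5.** *For every ${\bowtie}\in\{<,\le,\ge,>\}$ and $*\in\{\mathrm{wd},\mathrm{gp}\}$, the problems $\exists\mathrm{Reach}^{\bowtie}_*$, $\exists\exists\mathrm{Reach}^{\bowtie}_*$ and $\exists\forall\mathrm{Reach}^{\bowtie}_*$ are ETR-complete. Hardness holds already for acyclic simple pMCs. For the last two problems, it also holds for acyclic simple pMDPs with exactly one non-deterministic state.*

| Model | Problem | Winkler et al. [12] | Theorem 5 |
|---|---|---|---|
| pMC | $\exists\mathrm{Reach}^{\le/\ge}_*$ | ETR-complete | ETR-complete |
| pMC | $\exists\mathrm{Reach}^{</>}_*$ | NP-hard, in ETR | ETR-complete |
| pMDP | $\exists\exists\mathrm{Reach}^{\le/\ge}_*$ | ETR-complete | ETR-complete |
| pMDP | $\exists\exists\mathrm{Reach}^{</>}_*$ | NP-hard, in ETR | ETR-complete |
| pMDP | $\exists\forall\mathrm{Reach}^{\bowtie}_*$ | ETR-complete | ETR-complete |

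*Table 1. Simple models with arbitrarily many parameters. Each entry holds for both parameter spaces.*

**Upper bounds.** A single formula covers every entry of the table.

**Proposition 6.** *All problems in Theorem 5 are in ETR.*

*Proof.* Make the target states absorbing, which changes no probability of reaching $T$. Let $e=+1$ for an upper bound and $e=-1$ for a lower bound. Let $\lhd$ be $<$ if $\bowtie$ is strict, and $\le$ otherwise. Then $q\bowtie\frac12$ is equivalent to $eq\lhd\frac e2$.

Let $C(s,a)$ be condition (1), with the labels of $\mathcal M$ as transition probabilities. It is a pair of polynomial inequalities in $\mathit{val}$, $v$ and $w$. Consider
$$\exists\,\mathit{val}\in\mathcal P^*\ \ \exists\,v,w\in\mathbb R^S.\quad v_{s_\iota}\lhd\tfrac e2\ \wedge\ \bigwedge_{s\in S}\big(\mathcal Q\,a\in\mathit{Act}(s).\ C(s,a)\big).$$
The quantifier over actions abbreviates a finite conjunction or disjunction, so this is an existential sentence of polynomial size.

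For $\mathcal Q=\forall$, the sentence is correct by Lemma 2 applied to $\mathcal M[\mathit{val}]$. For $\mathcal Q=\exists$, a choice of one disjunct per state is exactly a scheduler, and we apply Lemma 2 to the chain it induces. ∎

## 4 Expressing polynomials by simple pMCs

A random sign that is $+1$ with probability $x$ has expectation $2x-1$. Multiplying independent signs therefore evaluates monomials on $[-1,1]^X$.

**Lemma 7.** *From a non-zero quartic $g$ over $X$ one can compute, in polynomial time, an acyclic simple pMC $\mathcal M_g$ and a target $T$ such that*
$$\Pr\nolimits_{\mathcal M_g[\mathit{val}]}(\lozenge T)=\frac12+\frac{g(2\,\mathit{val}-\mathbf 1)}{2\|g\|}\qquad\text{for all }\mathit{val}\in[0,1]^X .$$

*Proof.* Write $g=\sum_jc_jm_j$ with $c_j\ne0$ and distinct monomials $m_j$, each read as a word over $X$. The states are $s_\iota$ and the pairs $(e,\omega)$, where $e=\pm1$ and $\omega$ is a suffix of some $m_j$. The transitions are
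$$s_\iota\xrightarrow{\ |c_j|/\|g\|\ }(\operatorname{sgn}c_j,\,m_j),\qquad (e,x\omega)\xrightarrow{\ x\ }(e,\omega),\qquad (e,x\omega)\xrightarrow{\ 1-x\ }(-e,\omega).$$
The two states with the empty word are absorbing, and the one with sign $+1$ is the target.

Reading a letter $x$ multiplies the expected sign by $2\,\mathit{val}(x)-1$. So the final sign has expectation $g(2\,\mathit{val}-\mathbf 1)/\|g\|$. This expectation also equals $2\Pr(\lozenge T)-1$. ∎

**Example 8.** For $g=2xy-1$, the chain fails immediately with probability $\frac13$. Otherwise it tosses an $x$-coin and a $y$-coin, and succeeds if they agree. The success probability is
$$\tfrac23\big(xy+(1-x)(1-y)\big)=\tfrac12+\tfrac16\,g(2x-1,\,2y-1).$$

## 5 The hardness of reachability in pMCs

We now prove the lower bound for all comparisons and both parameter spaces together.

**Theorem 9.** *Each problem $\exists\mathrm{Reach}^{\bowtie}_*$ is ETR-hard on acyclic simple pMCs.*

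**A small negative minimum.** Let $\delta_0=1$ and $\delta_i=\delta_{i-1}^2/4$. By induction, $0<\delta_i\le2^{-2^i}\le\frac14$ for $i\ge1$. For $k\ge1$, define the quartic
$$E_k(y_1,\dots,y_k)=\sum_{i=1}^k\big(4y_i-y_{i-1}^2\big)^2,\qquad\text{where }y_0=1 .$$
Its only real zero is $(\delta_1,\dots,\delta_k)$. At this point, $E_k(y)-y_k^2$ has the negative value $-\delta_k^2$. The next lemma says that it is never much smaller on the cube.

**Lemma 10.** *For all $y\in[-1,1]^k$, we have $E_k(y)-y_k^2\ge-2\delta_k^2$.*

*Proof.* Let $\eta=\sqrt{E_k(y)}$. We claim that $|y_i-\delta_i|\le\eta/2$ for $0\le i\le k$. This is clear for $i=0$, and inductively
$$4|y_i-\delta_i|\le|4y_i-y_{i-1}^2|+|y_{i-1}+\delta_{i-1}|\cdot|y_{i-1}-\delta_{i-1}|\le\eta+2\cdot\tfrac\eta2 .$$
Hence $y_k^2\le(\delta_k+\eta/2)^2\le2\delta_k^2+\eta^2/2\le2\delta_k^2+E_k(y)$. ∎

**The reduction.** We use $E$ twice: once to scale a zero into the cube, and once to make the value there negative.

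**Lemma 11.** *From a non-negative quartic $f$ one can compute, in polynomial time, a quartic $g$ in some number $N$ of variables such that:*

1. *if $f$ has a real zero, then $g<0$ at some point of $(-1,1)^N$;*
2. *if $f$ has no real zero, then $g>0$ on all of $[-1,1]^N$.*

*Proof.* Let $f$ have $n\ge1$ variables. With disjoint tuples of variables $u,y,z$, define
$$\begin{aligned}
p(u,y)&=y_k^4\,f(u/y_k)+E_k(y),&&\text{where }k=\kappa(f),\\
g(u,y,z)&=p(u,y)+E_\ell(z)-z_\ell^2,&&\text{where }\ell=\kappa(p).
\end{aligned}$$
Here $y_k^4f(u/y_k)$ is the polynomial obtained by padding each term of $f(u)$ to degree four with factors $y_k$. It is non-negative for $y_k\ne0$, and hence everywhere by continuity. So $p$ is a non-negative quartic, and
$$p(u,y)=0\iff y=(\delta_1,\dots,\delta_k)\ \text{ and }\ f(u/\delta_k)=0.\tag{2}$$
Both $k$ and $\ell$ are polynomially bounded, so $g$ is computable in polynomial time.

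Suppose that $f$ has a real zero. By Lemma 4(1), it has a zero $x$ with all $|x_i|<2^{2^k}\le1/\delta_k$. Take $u=\delta_kx$, $y=(\delta_1,\dots,\delta_k)$ and $z=(\delta_1,\dots,\delta_\ell)$. This point lies in the open cube, and there $g=-\delta_\ell^2<0$.

Suppose that $f$ has no real zero. By (2), neither has $p$. Lemma 4(2), applied to $p$, gives $p\ge2^{-2^\ell}\ge\delta_\ell$ on the closed cube. With Lemma 10, we get $g\ge\delta_\ell-2\delta_\ell^2>0$ there. ∎

**Remark 12.** By Lemmas 3 and 11, it is ETR-hard to decide whether one quartic is strictly negative somewhere on the open, or on the closed, cube. Up to an affine change of variables, this is the strict feasibility problem whose complexity is left open in [12, Section 6].

*Proof of Theorem 9.* Given an existential sentence, compute $f$ by Lemma 3, then $g$ by Lemma 11, then $\mathcal M_g$ by Lemma 7. The map $\mathit{val}\mapsto2\,\mathit{val}-\mathbf 1$ sends $\mathcal P^{\rm gp}$ onto the open cube and $\mathcal P^{\rm wd}$ onto the closed cube. Therefore:

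- if the sentence is true, some graph-preserving instantiation gives probability $<\frac12$;
- if it is false, every well-defined instantiation gives probability $>\frac12$.

Since $\mathcal P^{\rm gp}\subseteq\mathcal P^{\rm wd}$, this is a correct reduction for $<$ and for $\le$, over either parameter space. For $>$ and $\ge$, use $\mathcal M_{-g}$. ∎

## 6 The hardness of reachability in pMDPs

*Proof of Theorem 5.* Membership is Proposition 6. A pMC is a pMDP with a unique scheduler, so Theorem 9 gives hardness for both scheduler quantifiers. To obtain exactly one non-deterministic state, duplicate the action of the initial state. ∎

## 7 Conclusions

One encoding and one reduction recover the ETR-completeness theorems of [12], including their restrictions to acyclic models and to a single non-deterministic state. They also show that strict comparisons are ETR-hard without any non-determinism. Every run of the constructed pMCs is absorbed within five steps. The reduction needs an unbounded number of parameters, so it says nothing about the fixed-parameter problems also studied in [12].

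## A Full proofs of the preliminaries

### A.1 Proof of Lemma 2

For a scheduler $\sigma$ with transition matrix $A$, let $v^\sigma_s=e\cdot\Pr^\sigma(s\to\lozenge T)$. Since $T$ is absorbing, $A^jr\to v^\sigma$. If $(v,w)$ satisfies (1), then for all $j\ge0$,
$$v\ \ge\ A^jv\ \ge\ A^jr+A^{j+1}w-A^jw .$$
Averaging over $0\le j<J$ and letting $J\to\infty$ gives $v\ge v^\sigma$. It remains to show that some $v^\sigma$ satisfies (1) with a suitable $w$.

For $0<\beta<1$, let $u^\beta$ be the fixed point of the contraction $u\mapsto r+\beta\max_aP_au$, with the maximum taken in each state. The maximising actions form a scheduler, whose matrix $A$ satisfies $u^\beta=(I-\beta A)^{-1}r$. There are finitely many schedulers, so one $\sigma$ serves along a sequence $\beta\uparrow1$.

The entries of $(1-\beta)(I-\beta A)^{-1}r=(1-\beta)\sum_j\beta^jA^jr$ are rational in $\beta$ and tend to those of $v:=v^\sigma$. Expanding them at $\beta=1$ gives a vector $w$ with $u^\beta=v/(1-\beta)+w+o(1)$ along the sequence. Inserting this into $u^\beta_s\ge r_s+\beta(P_au^\beta)_s$ yields
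$$\frac{v_s-(P_av)_s}{1-\beta}+(P_av)_s+w_s\ \ge\ r_s+(P_aw)_s+o(1).$$
So the first inequality of (1) always holds, and the second holds whenever the first is tight. Replacing $w$ by $w+Kv$ adds $K\,(v_s-(P_av)_s)$ to the slack of the second inequality. A large $K$ thus settles the remaining pairs $(s,a)$. ∎

### A.2 Proof of Lemma 3

Push all negations into the atoms, and write the formula using $\wedge$, $\vee$ and atoms $p\ge0$ or $p>0$. With a fresh variable $w$ for each atom, replace these by $p-w^2=0$ and $pw^2-1=0$, respectively. Then replace $p=0\vee q=0$ by $pq=0$, and $p=0\wedge q=0$ by $p^2+q^2=0$. These steps preserve satisfiability. They leave one equation, whose left side has an arithmetic circuit of polynomial size.

Introduce a variable for each gate. The gate definitions and the vanishing of the output are equations $q_j=0$ of degree at most two. Take $f=\sum_jq_j^2$. ∎

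### A.3 Proof of Lemma 4

Put $c=6(\|f\|+n+1)$, $D=5^n$ and $H=c^{(4n+7)D}$. Since $(4n+8)\,5^n\log_2c\le2^{n+3}\,2^{3n}\,c\le2^{\kappa(f)}$, we have
$$H<c^DH\le R .$$
We use Cauchy's bound: each root of a non-zero univariate integer polynomial $q$ has absolute value at most $\|q\|$.

For real $t$, let
$$F(t,x)=\sum_{i=1}^nx_i^6+6t\,f(x),\qquad m(t)=\min_{x\in\mathbb R^n}F(t,x).$$
The minimum is attained because the sixth powers dominate $f$. As a minimum of non-decreasing affine functions of $t$, the function $m$ is non-decreasing and concave on $\mathbb R$, and hence continuous. Also $m(0)=0$.

**An equation for $m$.** At a minimiser $x$ of $F(t,\cdot)$, the gradient vanishes:
$$x_i^5=-t\,\partial_if(x)\qquad(1\le i\le n).\tag{3}$$
Let $b$ be the vector of the $D$ monomials in $x$ whose exponents are all at most four. Each product $Fb_j$ has $x$-degree at most $4n+6$ and norm at most $c-1$.

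Rewrite $Fb_j$ in rounds. In a round, every term divisible by some $x_i^5$ has one such factor replaced according to (3). A replacement lowers the $x$-degree, since $\deg\partial_if\le3$, so there are at most $4n+6$ rounds. A round multiplies the norm by at most $c$, since $\|\partial_if\|\le4\|f\|\le c$. The result has the form $\sum_hB_{jh}(t)\,b_h$, with $B_{jh}\in\mathbb Z[t]$ and
$$\sum_h\|B_{jh}\|\le(c-1)\,c^{4n+6}.$$
After the first round every term is divisible by $t$, so $B(0)=0$.

At a minimiser we thus have $B(t)\,b(x)=m(t)\,b(x)$. Here $b(x)\ne0$, because one of its entries is $1$. Hence $\chi(t,y)=\det(yI-B(t))\in\mathbb Z[t,y]$, which has degree $D$ in $y$, satisfies
$$\chi(t,m(t))=0,\qquad\chi(0,y)=y^D,\qquad\|\chi\|\le H .$$
The last bound follows by expanding the determinant, as the norms in each row of $yI-B(t)$ sum to at most $c^{4n+7}$.

**If $m$ is bounded above,** let $\mu=\lim_{t\to\infty}m(t)$. Write $\chi=\sum_{j\le d}\chi_j(y)\,t^j$ with $\chi_d\ne0$. Dividing $\chi(t,m(t))=0$ by $t^d$ and letting $t\to\infty$ gives $\chi_d(\mu)=0$. So $\mu\le H$ by Cauchy's bound. For every $t>0$, a minimiser $x$ therefore lies in $[-H,H]^n$ and satisfies $f(x)\le H/(6t)$. By compactness, $f$ has a zero in $[-H,H]^n\subseteq(-R,R)^n$.

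Any zero $x^*$ of $f$ gives $m(t)\le\sum_i(x_i^*)^6$ for all $t$, so this proves the first statement. It also shows that $m$ is unbounded above when $f$ has no zero.

**If $m$ is unbounded above,** continuity gives $t_0>0$ with $m(t_0)=n+1$. Then $t_0$ is a root of the integer polynomial $\chi(t,n+1)$. This polynomial has constant term $(n+1)^D\ne0$ and norm at most $(n+1)^DH$. Cauchy's bound gives
$$6t_0\le6(n+1)^DH\le c^DH\le R .$$
For $x\in[-1,1]^n$, we have $n+6t_0f(x)\ge F(t_0,x)\ge n+1$. Hence $f(x)\ge1/(6t_0)\ge1/R$, which proves the second statement. ∎
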